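# THE PRICE OF DISCRETIZING A NONNEGATIVE BASIS IN SEMI-INFINITE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-infinite linear program can be made finite by keeping some of its constraints, or by averaging all of them against nonnegative basis functions. We determine how much the second method can gain over the first. Suppose that $q$ basis functions certify feasibility to accuracy $\epsilon$. For every $m\ge 2q$, the best $m$ original constraints have worst-case accuracy

$$\Theta\left(\min\left\{1,\ \epsilon\Big(1+\frac{q^2}{m}\Big),\ \sqrt{\epsilon\,\frac{\log(m/\epsilon)}{\log(m/(q\epsilon))}}\right\}\right).$$

The constants are absolute, and the coefficient functions need only be continuous and bounded by one. In particular, $q^2$ constraints always achieve accuracy $3\epsilon$, and quadratically many can be necessary. One linear program finds $2q$ constraints with accuracy $O(\sqrt{\epsilon\log q})$. These bounds give pointwise violation guarantees for online allocation. They also give the optimal cost, over all normed spaces, of requiring the vertices of an approximate convex hull to be data points.

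## 1 INTRODUCTION

Online allocation with safety or robustness requirements often involves a continuum of constraints. The classical remedy is discretization, which enforces a finite subset of them. Zong & Jiang (2026) and Anonymous (2027) use function approximation instead. In the latter paper, the dual variable is a combination of $q$ nonnegative basis functions, so the algorithm enforces $q$ averages of the constraints. Its Assumption 2(b) asks that these averages reproduce every normalized nonnegative test function up to an error $\epsilon$. Over $T$ rounds, the pointwise violation then exceeds the averaged violation by at most $2T\epsilon$.

This raises a basic question. *If a good nonnegative basis exists, must a comparably small discretization exist too?*

The difficulty is that one basis function may average arbitrarily many unrelated constraints. Replacing it by a quadrature rule takes a number of points that grows with the dimension of the coefficient class, and the assumption does not bound that dimension.

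We avoid approximating the basis functions individually. Each basis function is a mixture of constraints, and each constraint is nearly a mixture of basis functions. Composing these two relations gives a Markov chain on $q$ states. Its entropy decay controls how many constraints must be kept.

**Table 1:** Discretizations obtainable when a nonnegative basis of size $q$ has error $\epsilon$. The function $G$ is the expression inside $\Theta(\cdot)$ in the abstract.

| Work | Setting | Constraints kept | Error |
|---|---|---|---|
| Carathéodory's theorem | dimension $n$ | $q(n+1)$ | $\epsilon$ |
| Maurey's sampling argument | Euclidean | $O(q\epsilon^{-2})$ | $2\epsilon$ |
| Blum et al. (2016) | Euclidean | $O(q\epsilon^{-2/3})$ | $O(\epsilon^{1/3})$ |
| This work | arbitrary | $q^2$ | $3\epsilon$ |
| This work | arbitrary, $q\ge3$ | $2q$ | $2\epsilon+3\sqrt{\epsilon\log q}$ |
| This work | arbitrary | any $m\ge2q$ | $\Theta(G(q,m,\epsilon))$ in the worst case |

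**Contributions.** First, we reduce the comparison to a finite Markov chain. This already shows that, up to a factor of three in accuracy, a basis saves at most quadratically.

Second, we give a deterministic algorithm that selects $2q$ constraints, with an explicit error bound.

Third, we determine the worst-case error up to absolute constants, simultaneously in $q$, $\epsilon$ and $m\ge2q$. The upper bound combines the Markov chain with partial coloring. The lower bound uses bipartite graphs and products of point–line incidence graphs.

Fourth, we derive the consequences for online semi-infinite LP and for approximate convex hulls.

**Relation to prior work.** The closest result we know is that of Blum et al. (2016). They approximate a Euclidean convex hull by data points, assuming that $q$ convex combinations of the data approximate it. Their algorithm does not need these combinations as input, whereas ours does. Our bounds hold in every norm and remove the factor $\epsilon^{-2/3}$ from the size. For small $\epsilon$, they also improve the error whenever $\log q\le\epsilon^{-1/3}$. Appendix A discusses further work and the origins of our tools.

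## 2 Problem Formulation

Let $\mathcal S$ be a compact metric space. Given rewards $r_t\in[0,1]$, coefficient functions $a_t$ and a budget rate $d$, the offline problem is

$$\mathrm{OPT}=\max_{x\in[0,1]^T}\Big\{\sum_t r_tx_t:\ \sum_t a_t(s)x_t\le Td(s)\quad\forall s\in\mathcal S\Big\}.$$

All the $a_t$ and $d$ belong to a class $\mathcal F\subseteq C(\mathcal S;[0,1])$. Write $\mathcal H=\operatorname{conv}(\mathcal F\cup-\mathcal F)$. Every $f\in\mathcal H$ satisfies $\max f-\min f\le1$. Probability vectors are rows, $\Delta_q$ is the probability simplex, and logarithms are natural.

**Definition 1 (Bases and their error).** A *nonnegative basis* is a tuple $\Phi=(\phi_1,\dots,\phi_q)$ of Borel probability measures on $\mathcal S$. Let $\Phi f$ be the column vector with entries $\phi_if=\int f\,d\phi_i$, and set

$$\operatorname{err}(\Phi)=\sup_{s\in\mathcal S}\ \min_{w\in\Delta_q}\ \sup_{f\in\mathcal F}|f(s)-w\Phi f|.$$

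For a nonempty finite set $Y\subseteq\mathcal S$, $\operatorname{err}(Y)$ denotes the error of the point masses on $Y$.

The innermost supremum equals $\sup_{f\in\mathcal H}(f(s)-w\Phi f)$. The minimax theorem therefore gives

$$\operatorname{err}(\Phi)=\sup_{f\in\mathcal H}\Big(\max_{\mathcal S}f-\max_i\phi_if\Big).\tag{1}$$

The same calculation applies with continuous probability densities in place of the points $s$, provided the reference measure has full support. Thus $\operatorname{err}(\Phi)$ is exactly the smallest $\epsilon_{\rm test}$ in Assumption 2(b) of Anonymous (2027).

A residual $\sum_ta_tx_t-Td$ lies in $2T\mathcal H$. By (1), its maximum exceeds its largest basis average by at most $2T\operatorname{err}(\Phi)$. This is the violation transfer of that paper.

**Definition 2 (Price of discretization).** For $\epsilon\in(0,1]$, let

$$\mathcal E(q,m,\epsilon)=\sup_{(\mathcal S,\mathcal F)}\ \inf_{|Y|\le m}\operatorname{err}(Y),$$

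where the supremum is over pairs that admit a basis of size at most $q$ and error at most $\epsilon$.

Always $\mathcal E\le1$. Equality holds for $m<q$, as one sees by taking all $[0,1]$-valued functions on $q$ points. For $m\ge2q$, define

$$D=\frac mq,\qquad \kappa=1+\frac{\log q}{\log(D/\epsilon)},\qquad G(q,m,\epsilon)=\min\Big\{1,\ \epsilon\Big(1+\frac{q^2}m\Big),\ \sqrt{\epsilon\kappa}\Big\}.$$

## 3 The Markov Chain of a Nonnegative Basis

Fix a basis with $\operatorname{err}(\Phi)\le\epsilon$. Repeating elements if necessary, assume that it has exactly $q$ elements.

**Lemma 1 (Finite model).** *There is a finite set $Z=Z_1\sqcup\dots\sqcup Z_q$ with $|Z_i|\le q$, together with points $s_z\in\mathcal S$, vectors $w_z\in\Delta_q$, and positive weights $p_z$ summing to one on each $Z_i$, with the following property. Let $M$ be the stochastic matrix whose $i$th row is $\sum_{z\in Z_i}p_zw_z$. For every $f\in\mathcal H$ there are $j\in[q]$ and a column vector $g$ such that*

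$$g\in[0,1]^q,\qquad g_j=0,\qquad Mg\le g+\epsilon\mathbf 1,\tag{2}$$

*and*

$$\max_{\mathcal S}f-f(s_z)\le2\epsilon+w_zg\qquad\text{for all }z\in Z.$$

Call $g$ *$j$-admissible* if it satisfies (2). By (1), a subset of $Z$ gives a discretization of error at most $2\epsilon+\delta$ provided that, for every admissible $g$, it contains some $z$ with $w_zg\le\delta$. All our upper bounds use this criterion.

### 3.1 Quadratically Many Constraints

**Proposition 1 (Heaviest constraints).** *For an integer $n\ge1$, keep the $n$ elements of largest weight in each $Z_i$, or all of $Z_i$ if it is smaller. The resulting set satisfies*

$$|Y|\le nq,\qquad \operatorname{err}(Y)\le\big(2+\max\{1,q/n\}\big)\epsilon.$$

Taking $n=q$ gives error $3\epsilon$. With $O(q)$ constraints, however, this bound loses a factor of order $q$. To do better, we run the chain for many steps.

### 3.2 Walks with Restart

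Fix $\theta\in(0,1]$ and a positive vector $\alpha\in\Delta_q$. With $\mathbf e_j$ the $j$th unit row vector, put

$$\pi_j=\theta\sum_{t\ge0}(1-\theta)^t\mathbf e_jM^t,\qquad \pi_j'=\pi_jM,\qquad \nu=\sum_j\alpha_j\pi_j,\qquad \nu'=\nu M.$$

Define the coordinatewise ratios $L_j=\pi_j/\nu$ and $L_j'=\pi_j'/\nu'$, with $0/0=0$. For $z\in Z_i$, write

$$i(z)=i,\qquad \mu_z=\nu(i)p_z>0,\qquad \ell_j(z)=L_j(i).$$

Let $\mathbb P_j$ give the pair $(z,l)\in Z\times[q]$ probability $\mu_z\ell_j(z)w_z(l)$. Under this law, $i(z)\sim\pi_j$ and $l\sim\pi_j'$. The ratio $X_j=L_j'(l)/\ell_j(z)$ is almost surely positive and finite.

**Lemma 2 (Slow change along the walk).** *For every $j$ and every $j$-admissible $g$,*

$$\mathbb E_j[X_j-1-\log X_j]\le\theta\log(1/\alpha_j),\tag{3}$$

$$\pi_jg\le\pi_j'g\le\epsilon/\theta,\tag{4}$$

$$\mathbb E_j\Big(\sqrt{g_l+\epsilon}-\sqrt{g_{i(z)}+\epsilon}\Big)^2\le\epsilon\log(2/\epsilon).\tag{5}$$

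A longer walk improves (3) and worsens (4). Balancing the two produces the square root in our bounds.

## 4 A Linear-Size Selection Algorithm

The following algorithm needs only the finite model, whose size does not depend on $\mathcal S$ or $\mathcal F$.

> **Algorithm 1** Selection by restart
>
> 1. **Input:** the model of Lemma 1, with $q\ge3$ and $\epsilon\in(0,1]$.
> 2. Take $\alpha$ uniform, $\theta=\sqrt{\epsilon/\log q}$ and $\zeta=\sqrt{\epsilon\log q}$.
> 3. Compute $b_j(z)=\sum_lw_z(l)\big(\ell_j(z)-2L_j'(l)\big)^+$ for all $j,z$.
> 4. Find a vertex $\lambda$ of the polytope
> $$\lambda\ge0,\qquad\sum_z\lambda_zw_z=\nu',\qquad\sum_z\lambda_z\big(3\zeta\ell_j(z)-b_j(z)\big)\ge2\zeta\quad(j\in[q]).$$
> 5. **Output:** $Y=\{s_z:\lambda_z>0\}$.

**Theorem 1 (Twice as many constraints).** *The polytope in Algorithm 1 is nonempty, and the output satisfies*

$$|Y|\le2q,\qquad\operatorname{err}(Y)\le2\epsilon+3\sqrt{\epsilon\log q}.$$

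## 5 The Optimal Size–Accuracy Tradeoff

Algorithm 1 pays for every transition along which the likelihood ratio falls by more than a factor of two. The optimal bound pays only for falls by a factor of order $D\epsilon^{-1/4}$. The remaining transitions are controlled through the energy estimate (5), which we preserve under sparsification.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for all integers $q\ge1$ and $m\ge2q$ and all $\epsilon\in(0,1]$,*

$$\mathcal E(q,m,\epsilon)\le C\,G(q,m,\epsilon).$$

**Theorem 3 (Matching lower bound).** *There is an absolute constant $c>0$ such that, in the same range,*

$$\mathcal E(q,m,\epsilon)\ge c\,G(q,m,\epsilon).$$

*This holds even for finite $\mathcal S$ and bases of uniform distributions with disjoint supports.*

*Remark 1.* Three special cases illustrate the formula.

- To lose at most a factor $K\ge3$ in accuracy, $\Omega(q^2/K)$ constraints can be necessary whenever $K\sqrt\epsilon$ is below a small absolute constant.
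- If $\epsilon^{-1/2}\le q\le\epsilon^{-O(1)}$, the worst-case error with $2q$ constraints is $\Theta(\sqrt\epsilon)$, with no logarithmic factor.
- For fixed $k>1$, $\epsilon\le1/k$ and sufficiently large $q$, the worst-case error with $q^{1+1/k}$ constraints is $\Theta(\sqrt{k\epsilon})$.

## 6 Online Allocation and Convex Hulls

For an online policy, regret is $\mathbb E[\mathrm{OPT}-\sum_tr_tx_t]$. Its exact violation is $\mathbb E\max_s(\sum_ta_t(s)x_t-Td(s))^+$.

**Corollary 1 (Online guarantees from point evaluations).** *Suppose that arrivals are i.i.d., $d\ge\underline d>0$, and some basis of size $q$ has error at most $\epsilon$. For every $m\ge2q$, a policy that evaluates each $a_t$ at no more than $m$ fixed points achieves*

$$\text{regret}=O\big(\underline d^{-1}\sqrt{T\log m}\big),\qquad\text{exact violation}=O\big(\sqrt{T\log m}+T\,G(q,m,\epsilon)\big).$$

*Conversely, there is a class with such a basis and with $\underline d=1/2$ for which the following holds. For every choice of $m$ points, the dual gradient method on those points, started at zero, has exact violation $\Omega(T\,G(q,m,\epsilon))$ on some deterministic input.*

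Anonymous (2027) takes $\epsilon=O(T^{-1/2})$ to obtain exact violation of order $\sqrt T$. Under that hypothesis, $O(q^2)$ point evaluations per arrival already give regret and exact violation $O(\sqrt{T\log(2q)})$ for fixed $\underline d$.

**Corollary 2 (Vertices from the data).** *Let $X$ be a compact set of diameter at most one in a normed space. Suppose that $X$ lies within distance $\epsilon$ of the convex hull of $q$ points of $\operatorname{conv}X$. Then, for every $m\ge2q$, it lies within distance $O(G(q,m,\epsilon))$ of the convex hull of at most $m$ points of $X$. Over all normed spaces, this is optimal up to an absolute constant.*

## 7 Conclusion

A nonnegative basis can be quadratically smaller than any discretization of comparable accuracy, and this is the largest possible advantage. Theorems 2 and 3 quantify the loss at every size from $2q$ upward. They do not cover $q\le m<2q$. The lower bound concerns dropping constraints, and it does not restrict methods that reconstruct omitted constraints by signed extrapolation. We also do not claim a polynomial-time implementation of Theorem 2. Given the finite model, Proposition 1 and Algorithm 1 come within a factor $O(\sqrt{\log q})$ of it.

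## A Related Literature

**Discretization and sampling.** Classical rates for semi-infinite programs depend on mesh size and smoothness (Still, 2001). Approximate Carathéodory theorems, which go back to Maurey, remove the dependence on dimension under assumptions on the norm (Barman, 2015). Krieg et al. (2024) construct projections of norm $O(\sqrt q)$ onto $q$-dimensional spaces of bounded functions from $2q$ samples. Their reconstructions may have signed coefficients, so they do not transfer one-sided feasibility.

**Random walks and sparsification.** Walks with restart are standard in local graph partitioning (Andersen et al., 2006). Trading the length of a walk against a logarithmic potential is familiar from Arora et al. (2015). Our normalization of quadratic forms follows Spielman & Srivastava (2011), and the sparsification by repeated partial coloring follows Reis & Rothvoss (2020). The comparison step in Lemma 3 is the Gaussian form of vector contraction (see Maurer, 2016). The layered lower bound is inspired by girth obstructions for spanners (Althöfer et al., 1993).

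**Online linear programming.** The finite-constraint policy in Corollary 1 is the standard experts-based method (Agrawal & Devanur, 2015). The new ingredient is the set of constraints on which it runs.

## B Omitted Proofs

### B.1 Proof of Lemma 1

Consider the pairs $(s,w)\in\mathcal S\times\Delta_q$ such that $|f(s)-w\Phi f|\le\epsilon$ for all $f\in\mathcal H$. They form a compact set that projects onto $\mathcal S$. The Kuratowski–Ryll-Nardzewski selection theorem gives a Borel map $s\mapsto w(s)$ with

$$|f(s)-w(s)\Phi f|\le\epsilon\qquad(s\in\mathcal S,\ f\in\mathcal H).\tag{6}$$

Let the $i$th row of $M$ be $\int w(s)\,d\phi_i(s)$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. Since $\Delta_q$ has dimension $q-1$, Carathéodory's theorem writes this row as $\sum_{z\in Z_i}p_zw(s_z)$ with $|Z_i|\le q$. Set $w_z=w(s_z)$.

Given $f\in\mathcal H$, choose $j$ maximizing $\phi_jf$ and put $g_i=\phi_jf-\phi_if\in[0,1]$. Integrating (6) against each $\phi_i$ gives $\|\Phi f-M\Phi f\|_\infty\le\epsilon$, which proves (2). Finally, (6) gives

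$$\max_{\mathcal S}f\le\phi_jf+\epsilon,\qquad f(s_z)\ge\phi_jf-w_zg-\epsilon.\qquad\square$$

### B.2 Proof of Proposition 1

For $j$-admissible $g$, we have $\sum_{z\in Z_j}p_zw_zg=(Mg)_j\le\epsilon$, and every term is nonnegative. The retained elements of $Z_j$ have total weight at least $\min\{1,n/q\}$. One of them therefore satisfies $w_zg\le\epsilon\max\{1,q/n\}$. $\square$

### B.3 Proof of Lemma 2

The definitions give

$$\pi_j=\theta\mathbf e_j+(1-\theta)\pi_j',\qquad\nu=\theta\alpha+(1-\theta)\nu'.\tag{7}$$

**Step 1: Entropy.** Since $\sum_z\mu_zw_z=\nu'$, we have $\mathbb E_jX_j\le\sum_l\nu'(l)L_j'(l)=1$. Also,

$$\mathbb E_j[-\log X_j]=\mathrm{KL}(\pi_j\|\nu)-\mathrm{KL}(\pi_j'\|\nu').$$

By (7) and joint convexity of relative entropy,

$$\mathrm{KL}(\pi_j\|\nu)\le\theta\log(1/\alpha_j)+(1-\theta)\mathrm{KL}(\pi_j'\|\nu').$$

Relative entropy is nonnegative, so (3) follows.

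**Step 2: Drift.** By (2) and (7), $\pi_jg=(1-\theta)\pi_j'g$ and $\pi_j'g\le\pi_jg+\epsilon$. These imply (4).

**Step 3: Energy.** Put $h=g+\epsilon\mathbf 1\in[\epsilon,2]^q$ and $\psi(x)=x\log(x/2)-x$. Applying $\log u\ge1-1/u$ with $u=\sqrt{y/x}$ gives

$$\psi(y)-\psi(x)-\psi'(x)(y-x)=y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2.$$

Hence the left side of (5) is at most

$$(\pi_j'-\pi_j)\psi(h)+\sum_i\pi_j(i)\log(2/h_i)\,(Mh-h)_i.$$

The second term is at most $\epsilon\log(2/\epsilon)$. By (7), the first equals $\theta(\pi_j'-\mathbf e_j)\psi(h)$. This is nonpositive because $h$ is smallest at $j$ and $\psi$ decreases on $(0,2]$. $\square$

### B.4 Proof of Theorem 1

From $\log(3x)\le3x-1$ we obtain $x-1-\log x\ge\log3-2x$. The left side is also nonnegative, so it is at least $(1-2x)^+$. By (3),

$$\sum_z\mu_zb_j(z)=\mathbb E_j(1-2X_j)^+\le\theta\log q=\zeta.$$

Since $\sum_z\mu_z\ell_j(z)=1$, the vector $\mu$ is feasible. Feasible vectors sum to one, so a vertex exists. There are $2q$ constraints besides nonnegativity, so a vertex has at most $2q$ positive coordinates.

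Let $g$ be $j$-admissible. Because $0\le g\le1$,

$$\ell_j(z)\,w_zg\le2\sum_lw_z(l)L_j'(l)g_l+b_j(z).$$

Sum against $\lambda$, and use the constraints together with $\pi_j'g\le\epsilon/\theta=\zeta$:

$$\sum_z\lambda_z\ell_j(z)\,w_zg\le2\pi_j'g+\sum_z\lambda_zb_j(z)\le3\zeta\sum_z\lambda_z\ell_j(z).$$

The constraints also force $\sum_z\lambda_z\ell_j(z)\ge2/3$. Hence some $z$ in the support of $\lambda$ has $w_zg\le3\zeta$. $\square$

### B.5 Proof of Theorem 2

We already have $\mathcal E\le1$. Proposition 1 with $n=\lfloor m/q\rfloor$ gives $\mathcal E\le(3+2q^2/m)\epsilon$. It remains to prove $\mathcal E=O(\sqrt{\epsilon\kappa})$. Set

$$\theta=\sqrt{\epsilon/\kappa},\qquad R=8D\epsilon^{-1/4}.$$

**Step 1: Choice of the starting distribution.** Let $J$ index the nonzero columns of $M$. Choose $\alpha\in\Delta_q$ to maximize

$$\sum_j\log\alpha_j+\sum_i\log\nu(i)+\sum_{l\in J}\log\nu'(l).$$

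This function is finite in the relative interior and tends to $-\infty$ at the boundary. At a maximizer, its partial derivatives are therefore equal. Their $\alpha$-weighted average is $2q+|J|$, since $\nu$ and $\nu'$ are linear in $\alpha$. Thus

$$\frac1{\alpha_j}+\sum_iL_j(i)+\sum_lL_j'(l)\le3q\qquad(j\in[q]).\tag{8}$$

**Step 2: Steep transitions are rare.** Call $(z,l)$ *$j$-steep* if $\ell_j(z)>RL_j'(l)$. Let $\beta_j(z)$ be the total $w_z$-weight of such $l$. For $x<1/R$,

$$x-1-\log x\ge\log R-1\ge1+\tfrac14\log(D/\epsilon).$$

By (3), (8) and Markov's inequality,

$$\sum_z\mu_z\ell_j(z)\beta_j(z)=\mathbb P_j(X_j<1/R)\le\frac{\theta\log(3q)}{1+\frac14\log(D/\epsilon)}\le4\sqrt{\epsilon\kappa}.\tag{9}$$

**Step 3: A trace bound for the other transitions.** Define positive semidefinite $q\times q$ matrices by

$$v^\top Q_{j,z}v=\sum_{l:\,(z,l)\text{ not }j\text{-steep}}w_z(l)(v_l-v_{i(z)})^2,\qquad Q_j=\sum_z\mu_z\ell_j(z)Q_{j,z}.$$

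Let $B_{j,z}=\ell_j(z)Q_{j,z}^{1/2}(Q_j^\dagger)^{1/2}$, where $\dagger$ denotes the pseudoinverse. If $\ell_j(z)>0$, then $\ker Q_j\subseteq\ker Q_{j,z}$. So for all $z$ and $v$,

$$\|B_{j,z}Q_j^{1/2}v\|_2=\ell_j(z)\sqrt{v^\top Q_{j,z}v}.\tag{10}$$

For $t>0$, let $Q_j^{>t}$ be the part of the sum defining $Q_j$ in which $\ell_j(z)>t$. Since $0\preceq Q_j^{>t}\preceq Q_j$, we have $\operatorname{tr}(Q_j^\dagger Q_j^{>t})\le\operatorname{rank}Q_j^{>t}$. Moreover, $Q_j^{>t}$ involves only the coordinates in

$$\{i:L_j(i)>t\}\cup\{l:RL_j'(l)>t\}.$$

Integrating over $t$ and using (8),

$$\tau_j:=\sum_z\mu_z\|B_{j,z}\|_F^2=\int_0^\infty\operatorname{tr}(Q_j^\dagger Q_j^{>t})\,dt\le\sum_iL_j(i)+R\sum_lL_j'(l)\le3Rq.$$

**Step 4: Sparsification.** Apply Lemma 3 of Appendix C with $N=16m$, preserving the means of the $2q$ functions $\mathbf 1_{Z_i}$ and $\ell_j\beta_j$. Call the resulting vector $\lambda$. Note that $\tau_j/N\le R/D=8\epsilon^{-1/4}$. For every $j$, the weights $\lambda_z\ell_j(z)$ form a probability distribution that gives mass $\pi_j(i)$ to $Z_i$.

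Let $g$ be $j$-admissible and put $v_l=\sqrt{g_l+\epsilon}$. Separate the steep terms of $w_zg$ and apply Minkowski's inequality to the rest:

$$\sqrt{w_zg}\le\sqrt{\beta_j(z)}+v_{i(z)}+\sqrt{v^\top Q_{j,z}v}.$$

We average each term with weights $\lambda_z\ell_j(z)$. By Jensen's inequality and (9), the first average is at most $2(\epsilon\kappa)^{1/4}$. By (4), the second is at most $\sqrt{\epsilon/\theta+\epsilon}\le\sqrt2(\epsilon\kappa)^{1/4}$. By (10), Lemma 3, Jensen's inequality and (5), the third is at most

$$\Big(1+C_1\sqrt{\tau_j/N}\Big)\sqrt{v^\top Q_jv}\le\big(1+3C_1\epsilon^{-1/8}\big)\sqrt{\epsilon\log(2/\epsilon)}=O(\epsilon^{1/4}).$$

Since $\kappa\ge1$, there is an absolute constant $C_2$ with

$$\sum_z\lambda_z\ell_j(z)\sqrt{w_zg}\le C_2(\epsilon\kappa)^{1/4}.\tag{11}$$

**Step 5: Pruning.** Suppose $\lambda$ has $n_i$ support points in $Z_i$. Keep the $\lceil n_i/32\rceil$ of largest weight. This leaves at most $q+m/2\le m$ points, chosen independently of $j$ and $g$.

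Each $\ell_j$ is constant on each $Z_i$, so the retained points carry at least $1/32$ of the distribution $\lambda\ell_j$. By (11), one of them has $w_zg\le(32C_2)^2\sqrt{\epsilon\kappa}$. Lemma 1 completes the proof. $\square$

### B.6 Proof of Theorem 3

**Step 1: A floor.** Take $m+1$ points and all functions on them with values in $[0,\epsilon]$. The uniform distribution is a basis with error at most $\epsilon$, while every proper subset has error $\epsilon$. Hence

$$\mathcal E\ge\epsilon.\tag{12}$$

This settles $q=1$, so assume $q\ge2$.

**Step 2: Instances from directed graphs.** Take a directed graph on a set $V$ of at most $q$ vertices, with a loop added at each sink. Fix $\eta\in(0,1]$, and let $\mathcal S$ be the edge set. For $g:V\to[0,1]$, let $\bar g(v)$ be the average of $g$ over the out-neighbors of $v$. Define

$$\tilde g(v,u)=(1-\eta)g(v)+\eta g(u),\qquad\mathcal F=\{1-\tilde g:\ \eta\|\bar g-g\|_\infty\le\epsilon\}.$$

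Let $\phi_v$ be uniform on the edges leaving $v$. Every allowed $g$ satisfies $|\phi_v\tilde g-g(v)|\le\epsilon$. Hence $(1-\eta)\phi_v+\eta\phi_u$ approximates evaluation at $(v,u)$ within $\epsilon$, and $\operatorname{err}(\Phi)\le\epsilon$. By (1), every allowed $g$ and every vertex $v_0$ give

$$\operatorname{err}(Y)\ge\min_Y\tilde g-g(v_0)-\epsilon.\tag{13}$$

**Step 3: Two layers.** Take $n=\lfloor q/2\rfloor\ge q/3$ sources and $n$ sinks, with an edge from each source to each sink. Set

$$\eta=\sqrt\epsilon,\qquad\beta=m/n^2,\qquad\delta=\epsilon/(\eta+\beta)\le\eta.$$

Given $|Y|\le m$, some source $v_0$ has at most $\beta n$ outgoing edges in $Y$. Let $g$ equal $0$ at $v_0$, $\delta/\eta$ at the heads of these edges, and $\delta$ elsewhere.

At every source, $\delta\le\bar g\le\delta+\beta\delta/\eta$, so $\eta|\bar g-g|\le(\eta+\beta)\delta=\epsilon$. At sinks, $\bar g=g$. Thus $g$ is allowed. An edge of $Y$ leaving $v_0$ has $\tilde g=\delta$. Every other edge of $Y$ has $g\ge\delta$ at both ends.

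By (12) and (13), $2\mathcal E\ge\delta\ge\frac1{18}\min\{\sqrt\epsilon,\epsilon q^2/m\}$. Using (12) again,

$$\mathcal E=\Omega\big(\min\{\sqrt\epsilon,\ \epsilon(1+q^2/m)\}\big).$$

This proves the theorem when $\kappa<13$.

**Step 4: Many layers.** Suppose $\kappa\ge13$, and put

$$k=\big\lfloor\min\{1/\epsilon,(\kappa-1)/12\}\big\rfloor\ge1.$$

Let $n$ be a power of two in $[4D/\epsilon^2,8D/\epsilon^2)$. Then $k+1\le n\le(D/\epsilon)^4$.

Let $\mathsf P$ and $\mathsf L$ be the points and the nonvertical lines of $\mathbb F_n^2$. Both sets have size $n^2$. Each line has $n$ points, each point lies on $n$ lines, and distinct lines share at most one point.

Form layers $V_t=\mathsf P^t\times\mathsf L^{k-t}$ for $0\le t\le k$. An edge from $V_t$ to $V_{t+1}$ replaces the line in coordinate $t+1$ by one of its points. The number of vertices is

$$q_0=(k+1)n^{2k}\le n^{3k}\le(D/\epsilon)^{12k}\le q.$$

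Use $\lfloor q/q_0\rfloor$ disjoint copies of this graph. The total number of edges between two consecutive layers is then at least

$$\frac q{2q_0}\,n^{2k+1}\ge\frac{qn}{4k}\ge\frac m\epsilon.$$

Set $\delta=\sqrt{k\epsilon}/4\le1/4$ and $\eta=2\delta$.

**Step 5: A witness against any $Y$.** Fix $|Y|\le m$. A random walk from a uniform vertex of layer zero uses a uniform edge between each pair of consecutive layers. Its first $k$ steps therefore meet $Y$ with probability at most $\epsilon$. Fix a starting vertex $v_0$ for which this probability is at most $\epsilon$.

The descendants of $v_0$ form an $n$-ary tree of depth $k$. A vertex outside this tree has at most one out-neighbor inside it. Indeed, if such a vertex in layer $t$ has one, then its line in coordinate $t+1$ must differ from that of $v_0$, and the two lines meet at most once.

Mark a leaf if its path from $v_0$ meets $Y$. For any vertex $v$, let $\omega(v)$ be the probability that the walk from $v$ ends at a marked leaf. Then $\bar\omega=\omega$ and $\omega(v_0)\le\epsilon$. Also, $\omega(u)=1$ whenever $(v,u)\in Y$ is a non-loop tree edge.

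Let $\chi=t/k$ on the tree vertices of layer $t$, and $\chi=1$ outside the tree. Then $|\bar\chi-\chi|$ is at most $1/k$ on the tree, and at most $1/n\le1/k$ elsewhere. Therefore

$$g=\tfrac12\omega+\delta\chi$$

takes values in $[0,1]$ and satisfies $\eta\|\bar g-g\|_\infty\le2\delta^2/k\le\epsilon$.

A non-loop tree edge in $Y$ has $\tilde g\ge\eta/2=\delta$. Every other edge of $Y$ starts at a vertex with $\chi=1$, so it has $\tilde g\ge(1-\eta)\delta\ge\delta/2$. Finally, $g(v_0)\le\epsilon/2$.

Thus (13) gives $\mathcal E\ge\delta/2-3\epsilon/2$, and (12) then gives $\mathcal E\ge\delta/5$. Since $k\ge\frac12\min\{1/\epsilon,\kappa/13\}$, we conclude that $\mathcal E=\Omega(\min\{1,\sqrt{\epsilon\kappa}\})$. $\square$

### B.7 Proof of Corollary 1

Take $Y$ from Theorem 2 and restrict all functions to $Y$. Let $\mathrm{OPT}_Y\ge\mathrm{OPT}$ be the resulting optimum, and set $\Lambda=2/\underline d$. Accept arrival $t$ when $r_t>\langle u_t,a_t\rangle$. Here $u_t$ is chosen by exponential weights on the vertices of $\{u\ge0:\|u\|_1\le\Lambda\}$, with gains $\langle u,a_tx_t-d\rangle$.

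Write $A$ for the total reward and $V_Y$ for the largest positive violation on $Y$. The standard experts bound gives

$$\sum_t\langle u_t,a_tx_t-d\rangle\ge\Lambda V_Y-\rho,\qquad\rho=O\big(\Lambda\sqrt{T\log m}\big).$$

By weak duality and independence, $r_tx_t+\langle u_t,d-a_tx_t\rangle$ has expectation at least $\mathbb E[\mathrm{OPT}_Y]/T$. Hence

$$\mathbb E[\mathrm{OPT}_Y-A+\Lambda V_Y]\le\rho,$$

which proves the regret bound. Dividing the decisions by $1+V_Y/(T\underline d)$ makes them feasible on $Y$, so $A\le\mathrm{OPT}_Y+V_Y/\underline d$. It follows that $\mathbb EV_Y\le\underline d\rho$. By (1), the exact violation is at most $\mathbb EV_Y+2T\operatorname{err}(Y)$.

For the converse, start with a class from Theorem 3. Replace it by $\{(3+f)/4:f\in\mathcal H\}$ together with the constants in $[1/2,1]$. The basis error does not increase. Given $Y$, (1) supplies a member $a$ of the new class with $\max_{\mathcal S}a-\max_Ya=\Omega(G)$.

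Take $r_t=1$, $a_t=a$ and $d\equiv\max_Ya$. Since $a\le d$ on $Y$, the update $u_{t+1}=[u_t+\gamma(a_tx_t-d)]^+$ stays at zero. Every arrival is accepted, and the exact violation is $\Omega(TG)$. $\square$

### B.8 Proof of Corollary 2

Take $\mathcal S=X$ and $\mathcal F=\{x^*-\min_Xx^*:\|x^*\|\le1\}$, where $x^*$ ranges over linear functionals. Represent the $q$ given points by finitely supported probability measures on $X$. By the Hahn–Banach theorem, the error of a basis is the largest distance from a point of $X$ to the convex hull of its barycenters. Theorem 2 gives the upper bound.

For optimality, embed an instance of Theorem 3 in $\ell_\infty(\mathcal F)$ by $s\mapsto(f(s))_{f\in\mathcal F}$. The image has diameter at most one, and all errors are preserved. $\square$

## C Auxiliary Lemmas

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. We use three published results.

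1. **Sudakov–Fernique inequality.** If centered separable Gaussian processes satisfy $\mathbb E(U_v-U_{v'})^2\le\mathbb E(U'_v-U'_{v'})^2$ for all $v,v'$, then $\mathbb E\sup U\le\mathbb E\sup U'$.
2. **Gaussian correlation** (Royen, 2014). Closed origin-symmetric convex sets satisfy $\gamma_n(K\cap K')\ge\gamma_n(K)\gamma_n(K')$.
3. **Partial coloring** (Reis & Rothvoss, 2023; a special case of Theorem 6 in the arXiv version). There is an absolute constant $C_0$ with the following property. Let $K$ be origin-symmetric and convex with $\gamma_n(K)\ge e^{-n}$, and let $W$ be a subspace of dimension at least $n/4$. Then some $x\in C_0K\cap W\cap[-1,1]^n$ has at least $n/8$ coordinates in $\{-1,1\}$.

**Lemma 3 (Simultaneous sparsification).** *Let $\mu$ be a probability vector on a finite set $Z$, and let $c_1,\dots,c_{2q}$ be real functions on $Z$. Let $B_{j,z}$, for $j\in[q]$ and $z\in Z$, be $q\times q$ matrices, and put $\tau_j=\sum_z\mu_z\|B_{j,z}\|_F^2$. For every $N\ge16q$ there is a probability vector $\lambda$, with at most $N$ positive entries, that preserves the means of all the $c_k$ and satisfies*

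$$\Big|\sum_z(\lambda_z-\mu_z)\|B_{j,z}v\|_2\Big|\le C_1\sqrt{\tau_j/N}\,\|v\|_2\qquad(j\in[q],\ v\in\mathbb R^q),$$

*where $C_1$ is an absolute constant.*

*Proof.* Start from $\lambda=\mu$. We repeatedly shrink the support while preserving the means of the constant function, of each $c_k$, and of each $\|B_{j,\cdot}\|_F^2$. These are at most $4q$ functions.

Suppose the support has size $n>N$. Call a support point *light* if $\lambda_z\le2/n$. At least $n/2$ points are light. For $x\in\mathbb R^n$, define the seminorms

$$|x|_j=\sup_{\|v\|_2\le1}\Big|\sum_{z\text{ light}}x_z\lambda_z\|B_{j,z}v\|_2\Big|.$$

For standard Gaussian $x$, the sum inside is a Gaussian process in $v$. By the triangle inequality, its increments are dominated by those of $\sum_{z\text{ light}}\lambda_z\langle\xi_z,B_{j,z}v\rangle$, where the $\xi_z$ are independent standard Gaussian vectors. The process is symmetric and vanishes at $v=0$. The Sudakov–Fernique inequality therefore gives

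$$\mathbb E|x|_j\le2\,\mathbb E\Big\|\sum_{z\text{ light}}\lambda_zB_{j,z}^\top\xi_z\Big\|_2\le2\Big(\sum_{z\text{ light}}\lambda_z^2\|B_{j,z}\|_F^2\Big)^{1/2}\le3\sqrt{\tau_j/n}.$$

By Markov's inequality, each set $K_j=\{x:|x|_j\le6\sqrt{\tau_j/n}\}$ has Gaussian measure at least $1/2$. By Gaussian correlation, their intersection $K$ has measure at least $2^{-q}\ge e^{-n}$.

Let $W$ consist of the vectors that vanish off the light points and satisfy $\sum_zx_z\lambda_zc(z)=0$ for every preserved function $c$. Then $\dim W\ge n/2-4q\ge n/4$. Take $x$ from the partial coloring theorem. After changing its sign if necessary, at least $n/16$ of its coordinates equal $-1$.

Replace $\lambda_z$ by $\lambda_z(1+x_z)$. The new vector is nonnegative and has the same preserved means, and its support has size at most $15n/16$. The $j$th sum in the lemma changes by at most $6C_0\sqrt{\tau_j/n}\,\|v\|_2$.

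Repeat until the support has size at most $N$. The values of $n$ used all exceed $N$ and decrease geometrically, so their inverse square roots sum to at most $N^{-1/2}/(1-\sqrt{15/16})$. This proves the lemma. $\square$
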